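# A Short Proof of the Markov Boundary Decomposition for Regular Polytrees

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The effective dimension of a Bayesian network with latent variables can fall short of its number of parameters. For regular polytrees over finite variables, Chen, Kočka and Zhang (2005) reduced the computation of this shortfall to latent class models. Their central theorem expresses it as a sum of local terms, one for the Markov boundary of each latent node. In this paper, we give a short and complete proof of that theorem. We make the latent nodes observed one at a time and show, by differentiating a matrix product, that each step removes one direct summand from the kernel of the Jacobian. The proof keeps the assumption of regularity, but does not need the further assumption that the polytree is compact. We also prove the two companion theorems, which hold without regularity.

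**Keywords:** Effective dimension; Polytree models; Latent nodes; Markov boundary; Jacobian kernel

## 1. Introduction

Scores for choosing among Bayesian networks, such as BIC (Schwarz, 1978), charge a model for each of its parameters. If some variables are latent, the parameters can often be moved without changing the observed distribution, and the charge is too high. Geiger *et al.* (1996) therefore proposed charging for the *effective dimension*, the generic rank of the Jacobian of the map from parameters to observed distributions. This Jacobian has exponentially many rows, so one would like to find its rank from small pieces of the network.

Settimi and Smith (1998, 1999) settled the cases of binary trees of variables with two states and of latent class (LC) models with two observed variables. Kočka and Zhang (2002) and Zhang and Kočka (2004) reduced regular latent trees to LC models. Chen, Kočka and Zhang (2005), cited below as CKZ, treated regular polytrees by means of three theorems. The first splits a polytree at its observed internal nodes. The second, which is the main one, splits the resulting *compact* polytrees into Markov boundaries. The third turns each Markov boundary into an LC model.

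The proofs of the main step in these works cut the graph in two, select compatible bases among the columns of the Jacobians, and test their independence at special parameter values. For polytrees, the special values come from auxiliary networks with additional deterministic nodes. The two principal lemmas, Lemmas 7 and 8 of CKZ, are only sketched in the version we consulted. We know of no later proof.

In this paper we leave the graph intact and study the kernel of the Jacobian. We show that, in a regular polytree, declaring one latent node observed lowers the generic dimension of the kernel by exactly the local term of that node. The main theorem follows by repeating this step, and it holds for all regular polytrees, compact or not. No column bases, auxiliary nodes or cases for the relative position of two latent nodes are needed.

The tools are familiar. The matrices we use are the messages of Pearl (1988), arranged on a factor graph (Kschischang *et al.*, 2001). Our Lemma 3 plays the role of Lemma 3 of Zhang and Kočka (2004) and Lemma 7 of CKZ, and it ends with a variant of the generic rank argument for columnwise tensor products in Allman *et al.* (2009). Equation (11) is the infinitesimal form of the fact that a rank factorization is unique up to a change of basis. That fact is standard for latent trees (Allman and Rhodes, 2008) and underlies the gauge symmetry of tensor networks (see Bernardi *et al.*, 2021). Our proofs of the first and third theorems are condensed forms of ideas in CKZ. All the proofs are self-contained.

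## 2. Background

All variables have finitely many states. We write $|X|$ for the number of states of a variable $X$, or of joint states if $X$ is a set of variables. Thus $|\emptyset|=1$. The set of observed variables is $\mathbf O$, and $\mathbf 1$ is an all-ones vector. Tensor factors are indexed by disjoint sets of variables, so their order is immaterial. An empty tensor product is $1$.

### 2.1. Polytree Models

A *polytree* is a Bayesian network model whose underlying undirected graph is a tree. Each node is either observed or latent. A node $X$ has a *table* $P(X\mid Pa(X))$, where $Pa(X)$ is its set of parents, and the joint distribution is the product of the tables. An *LC model* consists of a latent root and its observed children.

Let $H$ be a latent node with children $C_1,\dots,C_J$, and let $Z_j=Pa(C_j)\setminus\{H\}$. Put

$$A_0=|Pa(H)|,\qquad A_j=1+(|C_j|-1)\,|Z_j|\quad(j=1,\dots,J).\tag{1}$$

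As in CKZ, a polytree is *regular* if every latent node $H$ satisfies

$$|H|\le\prod_{j\ne i}A_j\qquad\text{for } i=0,\dots,J.\tag{2}$$

CKZ assume regularity throughout. They handle other models by a separate preprocessing step, which we neither use nor reprove.

### 2.2. Effective Dimensions

Let $\theta$ range over the collections of strictly positive tables of a model $M$. These form an open subset of an affine space, whose dimension is the *standard dimension* $ds(M)$. A property is *generic* if it holds outside the zero set of a nonzero polynomial in $\theta$. A matrix of polynomials attains its maximal rank generically, as one sees by considering a minor. The *effective dimension* $de(M)$ is the generic rank of the Jacobian of $\theta\mapsto P(\mathbf O)$. We call

$$\operatorname{def}(M)=ds(M)-de(M)$$

the *defect* of $M$.

A *direction* $\delta$ is a tangent vector to the parameter space. It assigns to each table $t=P(X\mid Pa(X))$ an array $\delta_t$ of the same shape whose sums over $X$ vanish. Write $\partial_\delta$ for the derivative at $\theta$ in direction $\delta$, and put

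$$K(M)=\{\delta:\ \partial_\delta P(\mathbf O)=0\}.$$

Then $\dim K(M)=\operatorname{def}(M)$ for generic $\theta$. If all nodes are observed, the tables are rational functions of $P(\mathbf O)$, and the defect is zero.

## 3. Effective Dimensions of Polytrees

This section states the three theorems, numbered as in CKZ. Our running example is the regular polytree $M$ with edges

$$O_1\to H_1\to C\leftarrow H_2\leftarrow O_2,\qquad C\to D.$$

Only $H_1$ and $H_2$ are latent. The nodes $O_1$ and $O_2$ have three states and the others have two, so $ds(M)=16$.

### 3.1. Decomposition at Observed Internal Nodes

Let $O$ be an observed node with at least one child, and consider the components that remain when $O$ is deleted. Each component containing a child of $O$ induces, together with $O$, a submodel. If $O$ has parents, the components containing them jointly induce, together with $O$, one more submodel. We say that $M$ *decomposes at* $O$ into these submodels.

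**THEOREM 1.** *If a polytree $M$, regular or not, decomposes at an observed node $O$ into $M_1,\dots,M_k$, then*

$$de(M)=\sum_{i=1}^k de(M_i)-(k-1)(|O|-1).$$

Our example decomposes at $C$ into the model $C\to D$, of dimension $3$, and the model $M_2$ obtained by deleting $D$. Hence $de(M)=de(M_2)+2$.

### 3.2. Markov Boundary Decomposition

For a latent node $H$, let $M^H$ be the submodel induced by $H$ and its Markov boundary, that is, by $H$, $Pa(H)$, the $C_j$ and the $Z_j$. In $M^H$, every node except $H$ is declared observed. Such a model is called a *primitive polytree*. Because the graph has no undirected cycles, the members of $Pa(H)$ and of the $Z_j$ are distinct roots of $M^H$.

**THEOREM 2.** *If $M$ is a regular polytree, then*

$$de(M)=ds(M)-\sum_{H\text{ latent}}\big(ds(M^H)-de(M^H)\big).$$

CKZ state this for regular polytrees that are also *compact*, meaning that every observed node is either childless or a root with one child.

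In the example, $M^{H_1}$ is $O_1\to H_1\to C\leftarrow H_2$ with $H_2$ observed, and $M^{H_2}$ is its mirror image. Therefore $de(M_2)=14-2\,(10-de(M^{H_1}))$.

**Remark.** Regularity cannot be omitted. Take $O_1\leftarrow H_1\to H_2\to O_2$ with binary observed nodes and ternary latent nodes. This model and its two primitive polytrees impose no constraints on their observed distributions. The left side of the formula is thus $3$, while the right side is $14-2(11-5)=2$. The model would satisfy (2) if $H$ were counted in $Z_j$. So the "parents of $C_j$" in the definition of CKZ must be read as excluding $H$, as they are in Equation (6) of that paper.

### 3.3. Converting Primitive Polytrees into LC Models

For a latent node $H$, let $L^H$ be the LC model with root $H$ and observed variables $Y,X_1,\dots,X_J$ having $A_0,A_1,\dots,A_J$ states. A child with no other parent keeps its cardinality, since $A_j=|C_j|$ in that case.

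**THEOREM 3.** *Let $M$ be a primitive polytree, regular or not, with latent node $H$. Then $\operatorname{def}(M)=\operatorname{def}(L^H)$, and*

$$de(M)=de(L^H)+\sum_{V\in Pa(H)\cup Z_1\cup\dots\cup Z_J}(|V|-1)+1-A_0.$$

In the example, $L^{H_1}$ has a binary root and two ternary children, and its effective dimension is $7$ (Kočka and Zhang, 2002, Table 1). We obtain $de(M^{H_1})=8$, $de(M_2)=10$ and $de(M)=12$.

## 4. Proof of Theorem 1

We first describe how the distribution factors at a node. The same factorization is used for Theorem 2.

### 4.1. Branches

The *factor tree* of a polytree has the variables and the tables as its vertices, and joins each table to the variables occurring in it. It is indeed a tree, since it arises by splitting each node into two adjacent vertices: its table, which takes the incoming edges, and the variable, which keeps the outgoing ones.

Let $T(X)$ be the set of tables adjacent to $X$, namely its own table and those of its children. Deleting $X$ from the factor tree leaves one *branch* for each $t\in T(X)$. Let $\mathbf E_t$ be the set of observed variables in that branch.

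Multiply the tables in the branch, set $X=x$, and sum out the latent variables in the branch. The result is a vector $B_{X,t}(x)$ indexed by the states of $\mathbf E_t$. Let $B_{X,t}$ be the matrix with these columns. The branches partition the tables and the variables other than $X$, so

$$P(x,\mathbf O\setminus\{X\})=\bigotimes_{t\in T(X)}B_{X,t}(x).\tag{3}$$

In a branch through a child's table, the tables are exactly those of the variables in the branch, so their product sums to one for each $x$. Summing (3) over all the other branches therefore gives

$$B_{X,t}(x)=\begin{cases}P(x,\mathbf E_t)&\text{if $t$ is the table of $X$},\\ P(\mathbf E_t\mid x)&\text{otherwise.}\end{cases}\tag{4}$$

**LEMMA 1.** *A direction $\delta$ satisfies $\partial_\delta P(\{X\}\cup\mathbf O)=0$ if and only if $\partial_\delta B_{X,t}=0$ for all $t\in T(X)$.*

**Proof:** By (3) and (4), the distribution and the family of matrices are smooth functions of each other. Q.E.D.

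### 4.2. Proof of Theorem 1

Apply Lemma 1 with $X=O$. Each $B_{O,t}$ depends only on the tables in its branch. Hence $K(M)$ is a direct sum over the branches, the summand for $t$ consisting of the directions supported on that branch with $\partial_\delta B_{O,t}=0$. A branch consisting only of a marginal table $P(O)$ has summand zero.

The same description applies to each $M_i$. Apart from branches consisting only of $P(O)$, each $M_i$ has just one branch, and these are exactly the branches of $M$. Thus $\operatorname{def}(M)=\sum_i\operatorname{def}(M_i)$. The submodels contain all the tables of $M$ and $k-1$ extra tables $P(O)$, so $\sum_i ds(M_i)=ds(M)+(k-1)(|O|-1)$. Subtracting gives the theorem. Q.E.D.

## 5. Proof of Theorem 3

### 5.1. The Tables around a Latent Node

Let $H$ be a latent node of a polytree, with own table $t_0$ and children's tables $t_1,\dots,t_J$. Regard each of them as a matrix whose column $t_j(h)$ is its slice at $H=h$.

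Let $U_0$ be the space of all vectors indexed by the states of $Pa(H)$. For $j\ge1$, let $U_j$ be the space of arrays $u(c_j,z_j)$ whose sum over $c_j$ does not depend on $z_j$, and call this sum $\sigma_j(u)$. Then $\dim U_j=A_j$ for every $j\geq 0$. The admissible tables are the positive solutions of

$$t_j(h)\in U_j\ \ (j\ge0),\qquad\sum_h t_0(h)=\mathbf 1,\qquad\sigma_j(t_j(h))=1\ \ (j\ge1).\tag{5}$$

Put

$$Q=\sum_h t_0(h)\otimes\dots\otimes t_J(h)\ \in\ U_0\otimes\dots\otimes U_J,\tag{6}$$

and let $K_H$ be the space of directions $\varepsilon$ that vanish outside $T(H)$ and satisfy $\partial_\varepsilon Q=0$.

**LEMMA 2.** *For generic tables, $\dim K_H=\operatorname{def}(M^H)$.*

**Proof:** The observed distribution of $M^H$ is the entrywise product of $Q$ and the positive tables of the observed roots. Those tables are marginals of the observed distribution. So a direction lies in $K(M^H)$ exactly when it vanishes on them and has derivative zero on $Q$. Q.E.D.

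### 5.2. Proof of Theorem 3

In $L^H$, reverse the edge $H\to Y$. By Bayes' rule this is a smooth invertible change of the positive parameters, so it changes neither $ds$ nor $de$. Now $M$ and $L^H$ are primitive polytrees with the same numbers $|H|,A_0,\dots,A_J$.

Identify their spaces $U_0$ by identifying $Y$ with $Pa(H)$. For $j\geq1$, identify their spaces $U_j$ by any linear isomorphism that matches the two nonzero functionals $\sigma_j$. This identifies the two affine spaces (5) and the two polynomial maps (6). Positivity may be lost, but a polynomial map has the same generic rank on every nonempty open subset of an affine space. By Lemma 2, $\operatorname{def}(M)=\operatorname{def}(L^H)$.

The tables in $T(H)$ have equally many parameters in the two models. The remaining tables have $\sum_V(|V|-1)$ parameters in $M$ and $A_0-1$ in $L^H$. The formula follows. Q.E.D.

## 6. Proof of Theorem 2

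The proof has two steps. Regularity makes certain matrices injective, and injectivity lets us make one latent node observed.

### 6.1. Injectivity of Messages

For $t\in T(X)$, let $F_{X,t}$ be the matrix with columns

$$F_{X,t}(x)=\begin{cases}\bigotimes_{s\in T(X)\setminus\{t\}}B_{X,s}(x)&\text{if $X$ is latent},\\[2pt] e_x\otimes\bigotimes_{s\in T(X)\setminus\{t\}}B_{X,s}(x)&\text{if $X$ is observed},\end{cases}$$

where $e_x$ is the unit vector of the state $x$. The branch of $X$ at $t$ consists of $t$, the other variables $V$ of $t$, and the branches of those variables that do not contain $t$. Hence, with $t$ regarded as a matrix whose columns are indexed by $x$,

$$B_{X,t}=W_{X,t}\;t,\qquad\text{where}\quad W_{X,t}=\bigotimes_{V\text{ in }t,\ V\ne X}F_{V,t}.\tag{7}$$

The Kronecker product $W_{X,t}$ involves no table of $T(X)$.

**LEMMA 3.** *In a regular polytree, for generic $\theta$, all the matrices $F_{X,t}$ and $W_{X,t}$ are injective.*

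**Proof:** Kronecker products of injective matrices are injective, so it suffices to treat $F_{X,t}$. We use induction on the size of the component containing $X$ when the edge between $X$ and $t$ is deleted from the factor tree.

If $X$ is observed, the columns are nonzero and have disjoint supports. Suppose $X$ is latent and, in the notation of Section 5.1, $t=t_i$. By (7),

$$F_{X,t}(x)=\Big(\bigotimes_{j\ne i}W_{X,t_j}\Big)\,v(x),\qquad v(x)=\bigotimes_{j\ne i}t_j(x).$$

The factors of each $W_{X,t_j}$ with $j\neq i$ belong to smaller components, so they are generically injective. It remains to show that the vectors $v(x)$ are generically independent. For this, one admissible choice of tables is enough.

Each $U_j$ contains $\mathbf 1$, and so has a basis of positive vectors. By (2), we can assign distinct tuples $(u_j(x))_{j\ne i}$ of these basis vectors to the states $x$. The tensor products of these tuples are independent. For $j\ne i$, normalize to satisfy (5):

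$$t_j(x)=\frac{u_j(x)}{\sigma_j(u_j(x))}\quad(j\ge1),\qquad t_0(x)=\frac{u_0(x)}{\sum_{x'}u_0(x')}\quad\text{(entrywise)}.$$

The first operation rescales each tensor product. The second applies one invertible diagonal matrix to all of them. Both preserve independence. Q.E.D.

### 6.2. Making One Latent Node Observed

**LEMMA 4.** *Let $H$ be a latent node of a regular polytree $M$, and let $M'$ be the same polytree with $H$ observed. For generic $\theta$,*

$$K(M)=K(M')\oplus K_H.$$

**Proof:** Fix $\theta$ as in Lemma 3 and drop $H$ from the subscripts of $B$, $F$ and $W$. Throughout, $t$ ranges over $T(H)$. Clearly $K(M')\subseteq K(M)$, and Lemma 1 gives

$$\delta\in K(M')\iff\partial_\delta B_t=0\ \text{ for all }t.\tag{8}$$

By (3), (6) and (7), $P(\mathbf O)=\big(\bigotimes_tW_t\big)Q$. So a direction $\varepsilon$ that vanishes outside $T(H)$ satisfies

$$\partial_\varepsilon B_t=W_t\,\varepsilon_t,\qquad\partial_\varepsilon P(\mathbf O)=\Big(\bigotimes_tW_t\Big)\partial_\varepsilon Q.\tag{9}$$

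The $W_t$ are injective. Hence such an $\varepsilon$ lies in $K(M')$ only if it is zero, and lies in $K(M)$ exactly when it lies in $K_H$. In particular, $K(M')\oplus K_H\subseteq K(M)$.

Conversely, let $\delta\in K(M)$. Arrange $P(\mathbf O)$ as a matrix with rows indexed by the states of $\mathbf E_t$. By (3), this matrix is $B_tF_t^{\top}$. Differentiating,

$$(\partial_\delta B_t)\,F_t^{\top}=-B_t\,(\partial_\delta F_t)^{\top}.\tag{10}$$

Since $F_t$ is injective, $F_t^{\top}$ has a right inverse. Multiplying (10) by it yields a square matrix $G_t$ with

$$\partial_\delta B_t=B_tG_t.\tag{11}$$

Define $\varepsilon_t=t\,G_t$ for $t\in T(H)$, and let $\varepsilon$ vanish on all other tables. By (7) and (11),

$$W_t\,\varepsilon_t=\partial_\delta B_t.\tag{12}$$

We check that $\varepsilon$ is a direction, using (4).

1. If $t$ is the table of $H$, then $B_t\mathbf 1=P(\mathbf E_t)$ is a marginal of $P(\mathbf O)$. Thus $W_t\varepsilon_t\mathbf 1=\partial_\delta P(\mathbf E_t)=0$, and injectivity gives $\varepsilon_t\mathbf 1=0$.

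2. If $t$ is the table of a child $C$, then $\mathbf 1^{\top}B_t=\mathbf 1^{\top}$ identically. Multiplying (11) on the left by $\mathbf 1^\top$ gives $\mathbf 1^{\top}G_t=0$. Therefore
$$\sum_c\varepsilon_t(c,z,h)=\sum_{h'}\sum_cP(c\mid z,h')\,G_t(h',h)=\sum_{h'}G_t(h',h)=0.$$

Now (8), (9) and (12) show that $\delta-\varepsilon\in K(M')$. It follows that $\varepsilon\in K(M)$, and hence that $\varepsilon\in K_H$. Q.E.D.

**Proof of Theorem 2:** We use induction on the number of latent nodes. If there are none, the defect is zero. Otherwise choose any latent node $H$. Lemmas 2 and 4 give

$$\operatorname{def}(M)=\operatorname{def}(M')+\operatorname{def}(M^H).$$

At the remaining latent nodes, condition (2) and the primitive polytrees depend only on the graph and the cardinalities. So $M'$ is regular and has the same primitive polytrees at those nodes as $M$. The induction hypothesis applied to $M'$ gives $\operatorname{def}(M)=\sum_{H\text{ latent}}\operatorname{def}(M^H)$, which is the theorem. Q.E.D.

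## 7. Conclusion

We have proved the three theorems of CKZ by working with the kernel of the Jacobian. The main theorem rests on one rank lemma and on the derivative of the product $B_tF_t^{\top}$. Since compactness is not needed, Theorems 2 and 3 give, for every regular polytree and without any preliminary splitting,

$$de(M)=ds(M)-\sum_{H\text{ latent}}\big(ds(L^H)-de(L^H)\big).$$

Repeated use of Lemma 4 also explains this formula. At generic parameters of a regular polytree, $K(M)=\bigoplus_H K_H$. Every direction invisible to the observed variables is thus, in exactly one way, a sum of invisible directions, each confined to the tables around a single latent node.
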